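# Beyond the Nearest-Center Oracle: Power Diagrams and the Exact Error Exponent of SDP Relaxation for Inhomogeneous Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering of a balanced sub-Gaussian mixture whose components have different, unknown spreads. Fei and Chen bounded the error of a semidefinite programming (SDP) relaxation by that of an oracle which assigns each point to the nearest true center. We ask whether the SDP can beat this oracle, and show that it can, by a factor of up to four in the error exponent.

The SDP behaves like the best *power diagram* whose weights are nonnegative and satisfy $u_a+u_b\le\Delta_{ab}^2$, where $\Delta_{ab}$ is the distance between centers $a$ and $b$. For well-separated Gaussian mixtures with arbitrary covariances, in any dimension, we prove matching upper and lower bounds. These determine the error exponent and the exact recovery threshold of the SDP.

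For sub-Gaussian components with parameters $\tau_a$, in moderate dimension, the SDP attains the minimax exponent $\min_{a\ne b}\Delta_{ab}^2/(2(\tau_a+\tau_b)^2)$ without estimating any $\tau_a$. The underlying integer program follows the same law with unrestricted weights. As a result, it can have a strictly better exponent than its relaxation, even for three clusters in the plane.

## 1 Introduction

Suppose that $n$ points are drawn in equal numbers from $k$ sub-Gaussian distributions, and that we wish to recover which points belong together. Minimizing the within-cluster squared distances over balanced partitions is a hard integer program (IP). It has a standard SDP relaxation, which needs neither tuning nor initialization.

Fei and Chen [1] proved that this relaxation has a *hidden integrality* property. Its error is at most a constant times that of an oracle which knows the centers and assigns each point to the nearest one, after the noise has been inflated by a constant factor. They regard this oracle as a limit that no algorithm can improve on. For identical spherical Gaussian components, the nearest-center rule is indeed optimal.

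If one cluster is wider than its neighbor, however, the bisector of their centers is the wrong boundary. The objective of the SDP contains no variances, so one expects it to make the same mistake. In this paper we ask:

> *Can the SDP outperform the nearest-center oracle? If so, which oracle does it actually follow?*

### 1.1 Our Contributions

The power diagram with centers $\mu_a$ and weights $u_a$ assigns a point $h$ to the cluster that minimizes $\|h-\mu_a\|^2-u_a$. Call the weights *admissible* if
$$u_a\ge0\quad\text{and}\quad u_a+u_b\le\|\mu_a-\mu_b\|^2\qquad\text{for all }a\ne b. \tag{1}$$
For Gaussian mixtures we show that
$$\text{error(SDP)}\approx\text{error(best admissible power diagram)},$$
$$\text{error(IP)}\approx\text{error(best power diagram)}.$$
Here $\approx$ means that the logarithms have ratio tending to one (Theorems 2–4). In high dimension, the right-hand sides include the cost of estimating the centers. The upper bounds hold for all sub-Gaussian noise and rest on a deterministic oracle inequality (Theorem 1).

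#### 1.1.1 Consequences

- **The SDP beats the nearest-center oracle.** Take two spherical Gaussians with standard deviations $\tau_1\ge\tau_2$. Below the exact recovery threshold, the error of the SDP is that of the oracle raised to the power $4\tau_1^2/(\tau_1+\tau_2)^2+o(1)$.
- **The SDP adapts to unknown spreads.** It attains the minimax exponent for components with unequal sub-Gaussian parameters (Corollary 1 and Theorem 5). It also exactly recovers high-dimensional balls of unequal radii that almost touch (Corollary 2).
- **Relaxation has a statistical price.** In an explicit planar example, the nearest-center oracle has error $n^{-1/2+o(1)}$, the SDP has error $n^{-25/32+o(1)}$, and the IP makes no error.

#### 1.1.2 The Role of the Balance Constraint

In a balanced partition, a point can leave a cluster only if another point enters it. Errors therefore occur along cycles, and a narrow cluster protects a wide neighbor because it has no points to offer in exchange. The weights $u_a$ are the dual variables of this conservation law.

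The SDP has one more option. Two clusters that have lost points can restore their row sums by sharing a little fractional mass with each other. The constraints (1) price this move, and our results show that no other fractional move affects the exponent.

### 1.2 Paper Organization

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results and compares them with known ones. Sections 5–7 prove the main theorems, and Section 8 concludes. The appendices contain the probabilistic estimates and the remaining proofs.

## 2 Related Work

The relaxation studied here is due to Amini and Levina [2]. It is the balanced counterpart of the Peng–Wei relaxation [3]. Exponential error bounds with unspecified constants were proved in [1] and [4], and the conclusion of [1] asks for less pessimistic bounds for inhomogeneous components. Li, Li, Ling, Strohmer and Wei [5] gave a pairwise sufficient condition for exactness of the balanced SDP. It requires every point to lie on the correct side of every bisector.

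For Gaussians with a common spherical covariance, sharp constants are known. Ndaoud [6] treated two components, and X. Chen and Yang [7] found the exact recovery threshold of the Peng–Wei SDP. Closest to our upper bound is the recent work of J. Chen and Yang [8], who obtain the sharp partial recovery exponent in that model and allow unequal cluster sizes. They repair an exact recovery certificate so that its duality gap is a sum of negative nearest-center margins; see also [9]. Our Theorem 1 has a similar form, with power diagram margins.

Separation conditions that scale with $\tau_a+\tau_b$, up to constants and factors of $k$, appear in [10, 11]. Methods that estimate the covariances and adjust their boundaries to them are studied in [12–14]. On anisotropic Gaussians they can outperform every power diagram. Our subject is what the unmodified relaxation achieves.

The link between size-constrained least-squares assignment and power diagrams is classical [15]. Soft-margin versions appear in [16], and cycle arguments are used for a balanced Lloyd iteration in [17]. We also borrow three devices: cluster-dependent dual variables [2, 5], product-form certificates [18], and removal of the diagonal of the noise Gram matrix [6, 19].

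## 3 Models and Algorithms

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $t_+=\max(t,0)$, and $\bar\Phi$ for the standard normal tail. The letter $C$ denotes universal constants.

All parameters may depend on $n\to\infty$, and "w.h.p." means with probability tending to one. The symbols $o(\cdot)$ and $O(\cdot)$ are uniform over points and clusters. When a point $i$ and a cluster $a$ occur in the same formula, $a$ is the cluster of $i$. The sum $\sum_{i,b}$ runs over all points $i$ and all clusters $b\ne a$.

### 3.2 Inhomogeneous Sub-Gaussian Mixture Model

**Model 1.** The set $[n]$ is partitioned into $k\ge2$ clusters $C_1,\dots,C_k$, each of size $\ell=n/k$. For $i\in C_a$ we observe $h_i=\mu_a+g_i\in\mathbb R^d$. The $g_i$ are independent and satisfy
$$\mathbb E\exp\langle v,g_i\rangle\le\exp(v^\top\Sigma_av/2)\qquad\text{for all }v\in\mathbb R^d,$$
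where $\Sigma_a\succeq0$ is nonzero. We call the model *Gaussian* if $g_i\sim N(0,\Sigma_a)$.

Let $\tau_a^2=\|\Sigma_a\|$ and $\Delta_{ab}=\|\mu_a-\mu_b\|$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest $\Delta_{ab}$ with $a\ne b$. Define
$$s=\min_{a\ne b}\frac{\Delta_{ab}}{\tau_a+\tau_b},\qquad \Lambda=\frac{s\,\tau_{\max}}{\Delta}\le\min\Big\{\frac{\tau_{\max}}{\tau_{\min}},\frac{\Delta_{\max}}{\Delta}\Big\}.$$
All probabilistic statements below assume that
$$\ell\ge\log^2n\qquad\text{and}\qquad\frac{s^2}{k\,(1+\sqrt{d/n})}\to\infty. \tag{2}$$

### 3.3 Semidefinite Programming Relaxation

Let $A_{ij}=\|h_i-h_j\|^2$. The SDP of [1, 2] is
$$\min_Y\ \langle Y,A\rangle\quad\text{s.t.}\quad Y\mathbf 1=\ell\mathbf 1,\quad \operatorname{diag}(Y)=\mathbf 1,\quad Y\succeq0,\quad Y\ge0. \tag{3}$$
The *cluster matrix* of a partition has entry $1$ for pairs in the same part and $0$ otherwise. The IP, which is balanced $k$-means, restricts (3) to cluster matrices.

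Let $Y^*$ be the true cluster matrix, and set
$$\operatorname{err}(Y)=\|Y-Y^*\|_1/\|Y^*\|_1.$$
By [1, Theorem 3], a greedy rounding of an SDP solution $\widehat Y$ misclassifies at most a $C\operatorname{err}(\widehat Y)$ fraction of the points, up to relabeling.

We call a feasible $Y$ *competitive* if $\langle Y,A\rangle\le\langle Y^*,A\rangle$. Every solution of the SDP or of the IP is competitive.

## 4 Main Results

### 4.1 Power Diagram Oracle

The diagram with weights $u$ prefers cluster $b$ for a point $i\in C_a$ when
$$2\langle g_i,\mu_b-\mu_a\rangle>\Delta_{ab}^2+u_a-u_b.$$
If the direction $\mu_b-\mu_a$ is estimated from the other points, the inner product has variance proxy
$$\nu_{ab}^2=(\mu_b-\mu_a)^\top\Sigma_a(\mu_b-\mu_a)+\frac1\ell\operatorname{Tr}\big[\Sigma_a(\Sigma_a+\Sigma_b)\big].$$
In general $\nu_{ab}\ne\nu_{ba}$. We define the signal-to-noise ratio of the diagram as
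$$r(u)=\min_{a\ne b}\frac{\Delta_{ab}^2+u_a-u_b}{2\nu_{ab}},$$
and we set
$$r_0=r(0),\qquad r_{\rm sdp}=\max_{u\text{ satisfying }(1)}r(u),\qquad r_{\rm ip}=\max_{u\in\mathbb R^k}r(u).$$
Both maxima are linear programs in $k+1$ variables. Adding the constraints for $(a,b)$ and $(b,a)$ gives
$$r_0\le r_{\rm sdp}\le r_{\rm ip}\le\min_{a\ne b}\frac{\Delta_{ab}^2}{\nu_{ab}+\nu_{ba}}\le2r_0. \tag{4}$$

### 4.2 Errors of SDP Relaxation and Power Diagram Oracle

Our first result is deterministic. Let $K$ be any symmetric matrix with $K_{ij}=\langle h_i,h_j\rangle$ for $i\ne j$. Let $\kappa_{ib}$ be the average of $K_{ij}$ over $j\in C_b$, and let $\bar K_{ab}$ be its average over $C_a\times C_b$. Define
$$D_{ab}=\bar K_{aa}+\bar K_{bb}-2\bar K_{ab},\qquad x_{ib}=(\kappa_{ib}-\kappa_{ia})-(\bar K_{ab}-\bar K_{aa}),\qquad W=PKP,$$
where $P=I-Y^*/\ell$. Note that $\sum_{i\in C_a}x_{ib}=0$. Put $D_a=\min_{b\ne a}D_{ab}$.

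To interpret these quantities, let $c_a$ be the centroid of cluster $a$. If $K$ is the Gram matrix itself, then $D_{ab}=\|c_a-c_b\|^2$ and $x_{ib}=\langle h_i-c_a,c_b-c_a\rangle$.

Let $0<\epsilon\le1/10$ and $\delta=\epsilon^2/25$. Call a point $i$ *exposed* if $x_{ib}>\delta D_{ab}$ for some $b\ne a$. We say that $K$ is *$\epsilon$-regular* if every $D_a$ is positive and the following conditions hold.

- **(R1)** $|v^\top Wv|\le\delta\ell\sum_aD_a\sum_{i\in C_a}v_i^2$ for all $v\in\mathbb R^n$.
- **(R2)** $\ell^{-1}\sum_{i\in C_a}\sum_{b\ne a}x_{ib}^2/D_{ab}\le\delta D_a$ for all $a$.
- **(R3)** Each cluster has at most $\delta\ell/k$ exposed points.

**Theorem 1 (Power diagrams bound SDP).** *Let $K$ be $\epsilon$-regular. Let $u\ge0$ satisfy $u_a+u_b\le(1-5\epsilon)D_{ab}$ for all $a\ne b$. Then every competitive $Y$ satisfies*
$$\operatorname{err}(Y)\le\frac{2}{\epsilon\,n\min_aD_a}\sum_{i=1}^n\max_{b\ne a}\Big(2x_{ib}-(1-4\epsilon)D_{ab}-u_a+u_b\Big)_+.$$

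The sum is a hinge loss of the power diagram with weights $u$. The SDP is not given $u$, so it competes with all these diagrams at once.

**Theorem 2 (Upper bound).** *Fix $c\in(0,1)$. Under Model 1, w.h.p. every competitive $Y$ satisfies*
$$\operatorname{err}(Y)\le\Lambda^2\exp\big[-(1-c)\,r_{\rm sdp}^2/2\big].$$
*If $r_{\rm sdp}^2\ge(2+c)\log n$, then w.h.p. $Y^*$ is the unique solution of the SDP.*

For the next two theorems we exclude exponentially large aspect ratios, by assuming that
$$\log(\Delta_{\max}/\Delta)=o(r_0^2). \tag{5}$$

**Theorem 3 (Exact exponent).** *Suppose that the model is Gaussian, that (5) holds, and that $r_{\rm sdp}^2\le(2-c)\log n$ for a fixed $c>0$. Then w.h.p. every solution $\widehat Y$ of the SDP satisfies*
$$\operatorname{err}(\widehat Y)=\exp\big[-(1+o(1))\,r_{\rm sdp}^2/2\big].$$
*In particular, $Y^*$ is not a solution.*

**Theorem 4 (Integer program).** *Under (5), Theorems 2 and 3 hold for the solutions of the IP, with $r_{\rm ip}$ in place of $r_{\rm sdp}$.*

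#### 4.2.1 Consequences

Disjoint balls always give an admissible diagram. Suppose that radii $\rho_a\ge0$ satisfy $\rho_a+\rho_b\le\Delta_{ab}$. Then $u_a=\rho_a^2$ satisfies (1), and
$$\Delta_{ab}^2+\rho_a^2-\rho_b^2=2\rho_a\Delta_{ab}+(\Delta_{ab}-\rho_a)^2-\rho_b^2\ge2\rho_a\Delta_{ab}. \tag{6}$$
Since $\tau_a^2+\tau_b^2\le\Delta_{ab}^2/s^2$, we also have
$$\nu_{ab}^2\le\chi\,\tau_a^2\Delta_{ab}^2,\qquad\text{where }\chi:=1+\frac{d}{\ell s^2}. \tag{7}$$
Taking $\rho_a=s\tau_a$ gives $r_{\rm sdp}\ge s/\sqrt\chi$. Theorem 2 then yields the following.

**Corollary 1 (Adaptation).** *Fix $c\in(0,1)$ and suppose that $d=o(\ell s^2)$. Under Model 1, w.h.p. every solution of the SDP satisfies*
$$\operatorname{err}(\widehat Y)\le\Lambda^2\exp\Big[-(1-c)\min_{a\ne b}\frac{\Delta_{ab}^2}{2(\tau_a+\tau_b)^2}\Big].$$
*Recovery is exact w.h.p. if $\Delta_{ab}\ge(\tau_a+\tau_b)\sqrt{(2+c)\log n}$ for all $a\ne b$.*

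When $\log\Lambda=o(s^2)$, this exponent is minimax optimal for each configuration of centers and spreads separately.

**Theorem 5 (Minimax lower bound).** *Let the $\mu_a$ and $\tau_a$ satisfy (2) and $s^2\le(2-c)\log n$ for a fixed $c>0$. Let the balanced labeling be uniformly random. There are noise laws satisfying Model 1 with $\Sigma_a=\tau_a^2I$ for which every estimator w.h.p. misclassifies at least an $\exp[-(1+o(1))s^2/2]$ fraction of the points. This holds even if the estimator knows the centers and the noise laws.*

**Two clusters.** For $k=2$, every difference $u_1-u_2\in[-\Delta^2,\Delta^2]$ is realized by admissible weights. Hence $r_{\rm sdp}=r_{\rm ip}=\Delta^2/(\nu_{12}+\nu_{21})$. Consider spherical Gaussians with $\tau_1\ge\tau_2$ and $d=o(\ell s^2)$. The SDP has exponent $\Delta^2/(2(\tau_1+\tau_2)^2)$. The nearest-center rule, even with the true centers and no noise inflation, has exponent $\Delta^2/(8\tau_1^2)$.

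**A gap between SDP and IP.** Let $t=\sqrt{\log n}$, and consider the planar Gaussian mixture with
$$\mu_1=(0,0),\quad\mu_2=(0,t),\quad\mu_3=(2t,0),\qquad\Sigma_1=\operatorname{diag}(1,1/t),\quad\Sigma_2=\Sigma_3=I/t.$$
Conditions (2) and (5) hold. We have $\nu_{13}\sim2t$, and every other $\nu_{ab}$ is $O(\sqrt t)$. Thus $r_0\sim t$.

Admissibility forces $u_1-u_3\le t^2$, so $r_{\rm sdp}\le(5/4+o(1))t$. The weights $((1-\epsilon)t^2,0,0)$, for small fixed $\epsilon$, show that $r_{\rm sdp}\sim5t/4$. Similarly, (4) and the weights $(4-\epsilon)t^2(1,1,0)$ show that $r_{\rm ip}\sim2t$.

The nearest-center rule therefore has error $n^{-1/2+o(1)}$, the SDP has error $n^{-25/32+o(1)}$, and the IP is exact. Cluster 2 lies far from every disputed point, yet it harms the SDP by giving cluster 1 a cheap partner for fractional mass.

### 4.3 Stochastic Ball Model

**Corollary 2 (Unequal radii).** *For $i\in C_a$, let $g_i$ be rotationally invariant with $\|g_i\|\le\rho_a$, where $\rho_a>0$. Suppose that $\ell\ge\log^2n$, that $d/k\to\infty$, and that $\Delta_{ab}\ge(1+c)(\rho_a+\rho_b)$ for all $a\neq b$ and a fixed $c>0$. Then w.h.p. $Y^*$ is the unique solution of the SDP.*

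There is no upper bound on $n$ or on the ratios of the radii. When $n$ is large enough for the points to fill the balls, any rule based on bisectors needs $\Delta_{ab}\ge(2-o(1))\max(\rho_a,\rho_b)$.

### 4.4 Comparison with Existing Results

The table specializes to fixed $k$, $d=O(n)$ and bounded $\Lambda$. The last column is the separation required for exact recovery, in units of $\sqrt{2\log n}$.

| Work | Method and noise | Error exponent | Separation |
|---|---|---|---|
| [1], [4] | SDP, sub-Gaussian | $\Delta^2/(C\tau_{\max}^2)$ | $C\tau_{\max}$ |
| [20] | Lloyd, sub-Gaussian | $\Delta^2/(8\tau_{\max}^2)$ | $2\tau_{\max}$ |
| [5] | SDP (3), applied to spherical Gaussians | none | at least $2\max(\tau_a,\tau_b)$ |
| [7], [8] | Peng–Wei SDP, $N(0,\tau^2I)$ | $\Delta^2/(8\tau^2)$ | $2\tau$ |
| This paper | SDP (3), sub-Gaussian | $\min\Delta_{ab}^2/(2(\tau_a+\tau_b)^2)$ | $\tau_a+\tau_b$ |

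If all $\Sigma_a$ equal $\tau^2I$, then (4) gives
$$r_0^2=r_{\rm sdp}^2=r_{\rm ip}^2=\frac{\Delta^4}{4\tau^2(\Delta^2+2\tau^2d/\ell)}.$$
This is the exponent of [8] and the threshold of [7] for balanced clusters. It explains why the weights are invisible in the homogeneous model.

For spherical Gaussians of fixed dimension and comparable variances, the exponent $s^2/2$ is also attained by the covariance-adjusted iteration of [12]. Corollary 1 allows arbitrary sub-Gaussian laws, whose parameters $\tau_a$ are not determined by their covariances.

Our results conflict with one statement in the literature. Theorem 3.6 of the arXiv version of [5] implies that $Y^*$ can solve (3) only if no point is strictly closer to another cluster's centroid than to its own. That implication does not hold.

To see this, take $h=(0,4,5,5)$ on the line, with the first two points forming one cluster. For feasible $Y$, the matrix $X=2Y-\mathbf 1\mathbf 1^\top$ has entries in $[-1,1]$ and zero row sums. Up to an additive constant, $\langle Y,A\rangle=-v^\top Xv$ with $v=h-4.5\cdot\mathbf 1$. This is at least $-\|v\|_1^2$, with equality only at $Y^*$. Yet the point $4$ is closer to the centroid $5$ than to its own centroid $2$.

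## 5 Proof of Theorem 1

For a feasible $Y$, define
$$R_{ib}=\sum_{j\in C_b}Y_{ij},\qquad T_{ab}=\sum_{i\in C_a}R_{ib},\qquad T_a=\sum_{b\ne a}T_{ab},\qquad\mathcal E=\sum_{a\ne b}D_{ab}T_{ab}.$$
The entries of $Y$ lie in $[0,1]$ and its rows sum to $\ell$. Hence
$$\operatorname{err}(Y)=\frac2{n\ell}\sum_aT_a,\qquad\sum_aD_aT_a\le\mathcal E. \tag{8}$$
We write $\sum^\times$ for the sum over ordered pairs $i\in C_a$, $j\in C_b$ with $a\ne b$. The proof has three steps, which use in turn the linear constraints, the diagonal of $PYP$, and the nonnegativity of $Y$.

### Step 1: basic identity

Put $\alpha_i=\kappa_{ia}-\bar K_{aa}/2$. For $i\in C_a$ and $j\in C_b$, including the case $a=b$,
$$K_{ij}=W_{ij}+\kappa_{ib}+\kappa_{ja}-\bar K_{ab}=W_{ij}+\alpha_i+\alpha_j+x_{ib}+x_{ja}-D_{ab}/2.$$
The matrix $Y-Y^*$ has zero diagonal and zero row sums, so $\langle Y-Y^*,A\rangle=-2\langle Y-Y^*,K\rangle$. Also $\langle Y^*,W\rangle=0$. Therefore
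$$\begin{aligned}\langle Y-Y^*,A\rangle&=\sum\nolimits^\times Y_{ij}(D_{ab}-2x_{ib}-2x_{ja})-2\langle Y,W\rangle\\&=\mathcal E-4\sum_{i,b}x_{ib}R_{ib}-2\langle Y,W\rangle.\end{aligned} \tag{9}$$

Let $Z=PYP\succeq0$. From $Z_{ii}=1-2R_{ia}/\ell+T_{aa}/\ell^2$ and the row sums, we get
$$\ell Z_{ii}=2\sum_{b\ne a}R_{ib}-\frac{T_a}{\ell},\qquad\sum_{i\in C_a}Z_{ii}=\frac{T_a}\ell. \tag{10}$$
Applying (R1) to the eigenvectors of $Z$ gives
$$|\langle Y,W\rangle|=|\langle Z,W\rangle|\le\delta\sum_aD_aT_a\le\delta\mathcal E. \tag{11}$$

### Step 2: from the diagonal constraint to the weights

Let $\pi_a\le\delta/k$ be the fraction of exposed points in $C_a$. Set $w_i=0$ if $i$ is exposed, and $w_i=2u_a/(1-\pi_a)$ otherwise. Over $C_a$ these numbers have mean $2u_a$. Since $u_a\le D_a$, their variance is $4u_a^2\pi_a/(1-\pi_a)\le8\pi_aD_a^2$.

Because $w_i\ge0$, equation (10) gives
$$0\le\ell\sum_iw_iZ_{ii}=\sum\nolimits^\times Y_{ij}(w_i+w_j-u_a-u_b). \tag{12}$$
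Define
$$y_{ib}=2x_{ib}+w_i-2u_a,\qquad\phi_{ab}=(1-3\epsilon)D_{ab}-u_a-u_b.$$
The hypothesis on $u$ says that $\phi_{ab}\ge2\epsilon D_{ab}$. Subtracting (12) from (9) and using (11), we obtain
$$\langle Y-Y^*,A\rangle\ge(3\epsilon-2\delta)\mathcal E+\sum\nolimits^\times Y_{ij}(\phi_{ab}-y_{ib}-y_{ja}). \tag{13}$$
The $y_{ib}$ have mean zero over $C_a$. By (R2) and the variance bound,
$$\frac1\ell\sum_{i\in C_a}\sum_{b\ne a}\frac{y_{ib}^2}{D_{ab}}\le8\delta D_a+16k\pi_aD_a\le\epsilon^2D_a. \tag{14}$$

### Step 3: from nonnegativity to the hinge loss

Let $\eta_{ib}=(y_{ib}-\phi_{ab}+\epsilon D_{ab})_+$. If $i$ is not exposed, then
$$y_{ib}\le2\delta D_{ab}+4\pi_aD_a\le\epsilon D_{ab},$$
so $\eta_{ib}=0$. If $i$ is exposed, then $w_i=0$, and
$$\eta_{ib}=\big(2x_{ib}-(1-4\epsilon)D_{ab}-u_a+u_b\big)_+.$$
In both cases $\eta_{ib}$ is at most the hinge term in the theorem.

Let $\bar\eta_{ab}$ be the mean of $\eta_{ib}$ over $C_a$. Since $\eta_{ib}\le|y_{ib}|$, inequality (14) gives $\bar\eta_{ab}\le\epsilon D_{ab}$. Set $z_{ib}=y_{ib}-\eta_{ib}+\bar\eta_{ab}$. Thus $z$ is obtained from $y$ by truncating above at the nonnegative level $\phi_{ab}-\epsilon D_{ab}$ and then centering. It follows that
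$$z_{ib}\le\phi_{ab},\qquad y_{ib}\le z_{ib}+\eta_{ib},\qquad\sum_{i\in C_a}z_{ib}=0,\qquad\sum_{i\in C_a}z_{ib}^2\le\sum_{i\in C_a}y_{ib}^2.$$
Expanding $(\phi_{ab}-z_{ib})(\phi_{ab}-z_{ja})\ge0$, we get
$$\phi_{ab}-y_{ib}-y_{ja}\ge-\frac{z_{ib}z_{ja}}{\phi_{ab}}-\eta_{ib}-\eta_{ja}. \tag{15}$$

Let $z^{ab}\in\mathbb R^n$ have entries $z_{ib}$ on $C_a$ and zero elsewhere, so that $Pz^{ab}=z^{ab}$. Using $Z\succeq0$, then (10), then (14), we find
$$\begin{aligned}\sum\nolimits^\times Y_{ij}\frac{z_{ib}z_{ja}}{\phi_{ab}}&=\sum_{a\ne b}\frac{(z^{ab})^\top Zz^{ba}}{\phi_{ab}}\le\sum_{a\ne b}\frac{(z^{ab})^\top Zz^{ab}}{\phi_{ab}}\\&\le\sum_a\frac{T_a}{\ell}\sum_{b\ne a}\frac{\|z^{ab}\|^2}{2\epsilon D_{ab}}\le\frac\epsilon2\mathcal E.\end{aligned}$$
Multiply (15) by $Y_{ij}\ge0$ and substitute into (13). Since $2\delta\le\epsilon/2$,
$$\langle Y-Y^*,A\rangle\ge2\epsilon\mathcal E-2\sum_{i,b}\eta_{ib}R_{ib}\ge2\epsilon\mathcal E-2\ell\sum_i\max_{b\ne a}\eta_{ib}.$$
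For competitive $Y$ the left side is nonpositive. The theorem now follows from (8). ∎

## 6 Proof of Theorem 2

From now on we take $K_{ii}=\|h_i\|^2-\|g_i\|^2$. This choice enters only the analysis. Condition (2) gives $k\chi=o(s^2)$, and (7) gives $r_0\ge s/(2\sqrt\chi)$. We record these facts as
$$k\chi=o(s^2),\qquad k=o(r_0^2). \tag{16}$$
For $i\in C_a$ and $b\ne a$, define
$$\xi_{ib}=\Big\langle g_i,\ \mu_b-\mu_a+\frac1\ell\sum_{j\in C_b}g_j-\frac1\ell\sum_{j\in C_a\setminus\{i\}}g_j\Big\rangle.$$
The following two propositions are proved in Appendix A.

**Proposition 1.** *For each fixed $\epsilon\in(0,1/10]$, w.h.p. $K$ is $\epsilon$-regular, $D_{ab}=(1+o(1))\Delta_{ab}^2$, and $x_{ib}=\xi_{ib}+o(\Delta_{ab}^2)$.*

**Proposition 2.** *Fix $\epsilon\in(0,1/4]$. For $1\le r\le5\sqrt{\log n}$, let*
$$L_\epsilon(r)=\sum_{i,b}\big(\xi_{ib}-r\nu_{ab}-2\epsilon\Delta_{ab}^2\big)_+.$$
*Then for large $n$,*
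$$\mathbb EL_\epsilon(r)\le o(n\Lambda^2\Delta^2)\,e^{-(1-2\epsilon)r^2/2},\qquad\mathbb P\{L_\epsilon(r)>0\}\le nk\,e^{-(1-2\epsilon)r^2/2}.$$

Fix $\epsilon\le 1/10$ small in terms of $c$. Let $u^*$ be any admissible weights, and put $u=(1-9\epsilon)u^*$. On the event of Proposition 1, $u$ satisfies the hypothesis of Theorem 1, and
$$2x_{ib}-(1-4\epsilon)D_{ab}-u_a+u_b\le2\xi_{ib}-(1-9\epsilon)(\Delta_{ab}^2+u_a^*-u_b^*)-4\epsilon\Delta_{ab}^2. \tag{17}$$
Now let $u^*$ attain $r_{\rm sdp}$, and set $r=\min\{(1-9\epsilon)r_{\rm sdp},\,3\sqrt{\log n}\}$. The right side of (17) is at most $2(\xi_{ib}-r\nu_{ab}-2\epsilon\Delta_{ab}^2)$. By Theorem 1, every competitive $Y$ satisfies
$$\operatorname{err}(Y)\le\frac{C\,L_\epsilon(r)}{\epsilon\,n\Delta^2}. \tag{18}$$

If $r=3\sqrt{\log n}$, then $L_\epsilon(r)=0$ w.h.p., because $k\le n$. Both claims follow.

Otherwise $r=(1-9\epsilon)r_{\rm sdp}$, and Markov's inequality gives the first claim. In this case $k=o(\log n)$ by (16). So if $r_{\rm sdp}^2\ge(2+c)\log n$, then $nke^{-(1-2\epsilon)r^2/2}\to0$, and again $L_\epsilon(r)=0$ w.h.p. ∎

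## 7 Proof of Theorems 3 and 4

We assume (5) throughout this section.

### 7.1 The Cost of Moving a Few Points

For $a\ne b$, let $S_{ab}\subset C_a$ be pairwise disjoint sets of total size $M$. Moving each $S_{ab}$ to cluster $b$ produces a partition $(C'_a)$, which may be unbalanced. A feasible $Y$ is a *small move* if $M\le\ell e^{-r_0^2/4}$ and
$$Y_{ij}=\begin{cases}1-\gamma_a&\text{for distinct }i,j\in C'_a,\\ \beta_{ab}&\text{for }i\in C'_a,\ j\in C'_b,\ a\ne b,\end{cases} \tag{19}$$
where $0\le\gamma_a,\beta_{ab}\le5M/\ell$. Put
$$\Theta=\sum_{a\ne b}\big(|S_{ab}|+\ell\beta_{ab}/2\big)\Delta_{ab}^2\ \ge\ M\Delta^2.$$

**Lemma 1.** *W.h.p., uniformly over small moves,*
$$\frac1{2\ell}\langle Y-Y^*,A\rangle=(1+o(1))\,\Theta-2\sum_{a\ne b}\sum_{i\in S_{ab}}\xi_{ib}.$$

*Proof.* Proposition 1 holds for every fixed $\epsilon$, and hence also for some sequence $\epsilon\to0$. We work on the corresponding event.

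Fix $a\ne b$. All unmoved points of $C_a$ have the same value of $R_{ib}$, namely
$$\bar R_{ab}=|S_{ba}|+\ell\beta_{ab}+O(M^2/\ell)=O(M).$$
A moved point of $C_a$ has $R_{ib}=\ell+O(M)$ if it lies in $S_{ab}$, and $R_{ib}=O(M)$ otherwise. Hence
$$T_{ab}=\ell\big(|S_{ab}|+|S_{ba}|+\ell\beta_{ab}\big)+O(M^2).$$

By (R2) and Cauchy–Schwarz, the sum of $|x_{ib}|$ over the moved points of $C_a$ is at most $\sqrt{M\ell}\,D_{ab}$. Since $\sum_{i\in C_a}x_{ib}=0$, we get
$$\sum_{i\in C_a}x_{ib}R_{ib}=\sum_{i\in C_a}x_{ib}(R_{ib}-\bar R_{ab})=\ell\sum_{i\in S_{ab}}x_{ib}+O\big(M\sqrt{M\ell}\,\Delta_{\max}^2\big).$$

Substitute these expressions into (9). The remainders total $O(k^2\ell M\sqrt{M/\ell}\,\Delta_{\max}^2)$, which is $o(\ell M\Delta^2)$ by (5) and (16). Inequality (11) gives $\langle Y,W\rangle=o(\ell\Theta)$. Finally, replacing $D_{ab}$ by $\Delta_{ab}^2$ and $x_{ib}$ by $\xi_{ib}$ changes the total by $o(\ell\Theta)$. ∎

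### 7.2 Upper Bound for the IP

Let $Y$ solve the IP. Number its clusters $C'_b$ so that the matrix $n_{ab}=|C_a\cap C'_b|$ has the largest possible trace, and write this trace as $n-M$.

The matrix $(n_{ab}/\ell)$ is doubly stochastic, so Birkhoff's theorem gives $\langle Y,Y^*\rangle=\sum n_{ab}^2\le\ell(n-M)$. In the other direction, $\sum n_{ab}^2\ge\sum_a(2\ell n_{aa}-\ell^2)=\ell(n-2M)$. By (8),
$$2M/n\le\operatorname{err}(Y)\le4M/n.$$
Since $Y$ is competitive, Theorem 2 together with (5) and (16) gives $M\le\ell e^{-r_0^2/4}$ w.h.p. Thus $Y$ is a small move with $\gamma=\beta=0$ and $S_{ab}=C_a\cap C'_b$.

Both partitions are balanced, so $\sum_{a\ne b}|S_{ab}|(u_a-u_b)=0$ for every $u\in\mathbb R^k$. Choosing $u$ to attain $r_{\rm ip}$ gives
$$\Theta\ge2r_{\rm ip}\sum_{a\ne b}|S_{ab}|\nu_{ab}.$$
Fix a small $\epsilon$ and set $r=\min\{(1-6\epsilon)r_{\rm ip},\,3\sqrt{\log n}\}$. By Lemma 1,
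$$(1-\epsilon)\Theta\le2\sum_{a\ne b}\sum_{i\in S_{ab}}\xi_{ib}\le2L_\epsilon(r)+(1-6\epsilon)\Theta+4\epsilon\Theta.$$
Hence $\epsilon M\Delta^2\le2L_\epsilon(r)$. This is (18) with the new value of $r$, and the end of Section 6 applies unchanged.

### 7.3 Lower Bounds

Let $r_*$ denote $r_{\rm sdp}$ or $r_{\rm ip}$, according to the program considered. By (5), the upper bounds already proved have exponent $(1-o(1))r_*^2/2$. It remains to prove the matching lower bound.

Set $r=(1+\epsilon)r_*$ and $r'=(1+\epsilon)r$. Here $\epsilon>0$ is fixed, and small enough that $r'^2\le\min\{2r_*^2,(2-c/2)\log n\}$. Let
$$m=\lfloor\ell\,\bar\Phi(r'+1)/4\rfloor.$$
Since $k=o(\log n)$, we have $m=\ell e^{-(1+o(1))r'^2/2}$, and $m$ is at least a fixed positive power of $n$. Appendix A proves the following.

**Proposition 3.** *In the Gaussian model, w.h.p. for all $a\ne b$ there are at least $2m$ points $i\in C_a$ with $\xi_{ib}\ge r'\nu_{ab}-o(\Delta_{ab}^2)$.*

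**Step 1: a cycle or two paths.** In the complete directed graph on $[k]$, give the arc $a\to b$ the weight $2r\nu_{ab}-\Delta_{ab}^2$. We define integer matrices $f$ and $q$ in two cases.

*Case 1: some simple cycle has positive weight.* Let $f$ indicate its arcs, and let $q=0$.

*Case 2: no cycle has positive weight.* Let $u_a\ge0$ be the largest weight of a walk starting at $a$, allowing the empty walk. This maximum is attained by a simple path. We have $u_a\ge2r\nu_{ab}-\Delta_{ab}^2+u_b$ for all $a\ne b$, so $r(u)\ge r>r_*$. For the IP this is impossible.

For the SDP it means that $u$ is not admissible, so $u_{a_0}+u_{b_0}>\Delta_{a_0b_0}^2$ for some $a_0\ne b_0$. Take optimal paths from $a_0$ and from $b_0$, and let $f_{ab}$ count how many of the two use the arc $a\to b$. Set $q_{a_0b_0}=q_{b_0a_0}=1$, and let the other entries of $q$ be zero.

In both cases the row and column sums of $f$ are at most $2$, and
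$$\sum_b(f_{ab}-f_{ba})\le\sum_bq_{ab}\le1\quad\text{for all }a, \tag{20}$$
$$\sum_{a\ne b}(f_{ab}+q_{ab}/2)\Delta_{ab}^2<2r\sum_{a\ne b}f_{ab}\nu_{ab}. \tag{21}$$
In particular, $f\ne0$.

**Step 2: an improving feasible point.** Choose disjoint sets $S_{ab}$ of sizes $mf_{ab}$ among the points supplied by Proposition 3. This is possible because at most $2m$ points leave any cluster. We have $m\le M\le2km\le\ell e^{-r_0^2/4}$. By (20), the new cluster sizes $\ell'_a$ lie in $[\ell-m,\ell+2m]$.

Define $Y$ by (19), with unit diagonal and
$$\beta_{ab}=\frac{m\,q_{ab}}{\ell-m},\qquad\gamma_a=\frac{\ell'_a-\ell+\sum_b\beta_{ab}\ell'_b}{\ell'_a-1}.$$
This choice of $\gamma_a$ makes every row sum equal to $\ell$. By (20),
$$\ell-\ell'_a\le m\sum_bq_{ab}\le\sum_b\beta_{ab}\ell'_b,$$
so $\gamma_a\ge0$. For large $n$ we also have $\gamma_a,\beta_{ab}\le5m/\ell$, and in particular $Y\ge0$.

Let $F$ be the $n\times k$ membership matrix of $(C'_a)$. Let $B$ have diagonal entries $1-\gamma_a$ and off-diagonal entries $\beta_{ab}$. Then $B$ is diagonally dominant, and $Y$ equals $FBF^\top$ plus a nonnegative diagonal matrix. So $Y\succeq0$, and $Y$ is a small move. In Case 1 we have $\beta=\gamma=0$, so $Y$ is also feasible for the IP.

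By (21), $\Theta\le(1+o(1))\,2rm\sum f_{ab}\nu_{ab}$. The choice of the sets $S_{ab}$ then gives
$$2\sum_{a\ne b}\sum_{i\in S_{ab}}\xi_{ib}\ge2r'm\sum_{a\ne b}f_{ab}\nu_{ab}-o(\Theta)\ge(1+\epsilon-o(1))\Theta.$$
Lemma 1 yields $\langle Y^*-Y,A\rangle\ge\epsilon\,\ell m\Delta^2$.

**Step 3: from objective value to error.** An optimal solution $\widehat Y$ gains at least as much as $Y$. Let $R_{ib}$ now refer to $\widehat Y$. By (9) and (11),
$$\epsilon\,\ell m\Delta^2\le4\sum_{i,b}x_{ib}R_{ib}.$$
By (4) we have $r_*\nu_{ab}\le\Delta_{ab}^2$, and therefore
$$x_{ib}\le4\Delta_{\max}^2+\big(\xi_{ib}-3r_*\nu_{ab}-\Delta_{ab}^2/2\big)_+.$$
Using (8) and $R_{ib}\le\ell$, we obtain
$$\epsilon\,m\Delta^2\le8n\Delta_{\max}^2\operatorname{err}(\widehat Y)+4L_{1/4}(3r_*).$$
By Proposition 2, w.h.p. $L_{1/4}(3r_*)\le n\Delta_{\max}^2e^{-9r_*^2/4}$. This is $o(m\Delta^2)$ by (5), (16) and $r'^2\le2r_*^2$. Hence
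$$\operatorname{err}(\widehat Y)\ge\frac{\epsilon\,m\Delta^2}{16\,n\Delta_{\max}^2}=\exp\big[-(1+o(1))(1+\epsilon)^4r_*^2/2\big].$$
Since $\epsilon$ is arbitrary, Theorems 3 and 4 follow. ∎

## 8 Conclusion

The balanced SDP moves the boundaries between clusters to compensate for unequal spreads, and the constraints (1) describe how far it can move them. This is enough for minimax adaptation to unknown sub-Gaussian parameters. On anisotropic mixtures it is not always enough to match the integer program.

Several questions remain. Our results rely on exact balance, and it would be useful to know how much of the gain survives when the sizes are known only approximately. Theorem 3 concerns the matrix $\widehat Y$, so a rounding procedure might recover part of the gap to the IP. We have also not determined the exponent when (5) fails.

## Appendix A: Probabilistic Estimates

### A.1 Two Standard Bounds

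We say that a random vector has *proxy* $\Sigma$ if it satisfies the moment generating function bound of Model 1 with that matrix.

**Lemma 2.** *Let $g,g'$ be independent, with proxies $\Sigma,\Sigma'$. Let $v$ be a fixed vector, $\nu^2=v^\top\Sigma v+\operatorname{Tr}(\Sigma\Sigma')$, and $\theta^2\ge\|\Sigma\|\|\Sigma'\|$. For $\lambda^2\theta^2<1$,*
$$\mathbb E\,e^{\lambda\langle g,v+g'\rangle}\le\exp\Big[\frac{\lambda^2\nu^2}{2(1-\lambda^2\theta^2)}\Big].$$

*Proof.* Let $\zeta\sim N(0,I)$ be independent of $g'$, and let $Q=\Sigma^{1/2}\Sigma'\Sigma^{1/2}$. Integrating over $g$ and then over $g'$ bounds the left side by
$$\mathbb E\,e^{\lambda^2\|\Sigma^{1/2}(v+g')\|^2/2}=\mathbb E\,e^{\lambda\langle\Sigma^{1/2}\zeta,v+g'\rangle}\le\mathbb E\,e^{\lambda\langle\zeta,\Sigma^{1/2}v\rangle+\lambda^2\zeta^\top Q\zeta/2}.$$
The last expectation equals
$$\det(I-\lambda^2Q)^{-1/2}\exp\Big[\frac{\lambda^2}2v^\top\Sigma^{1/2}(I-\lambda^2Q)^{-1}\Sigma^{1/2}v\Big].$$
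Now use $\|Q\|\le\theta^2$ and $-\log(1-t)\le t/(1-t)$. ∎

Lemma 2 applies to $\xi_{ib}$ with $\Sigma'=(\Sigma_a+\Sigma_b)/\ell$, $\nu=\nu_{ab}$ and
$$\theta=\theta_{ab}:=\frac{\tau_a(\tau_a+\tau_b)}{\sqrt\ell}\le\frac{\tau_a\Delta_{ab}}{s\log n}\le\frac{\Delta_{ab}^2}{s^2\log n}. \tag{22}$$

**Lemma 3.** *Let $e_1,\dots,e_p\in\mathbb R^d$ be independent with proxy $I$. Let $G$ be their Gram matrix with its diagonal set to zero. Then $\|G\|\le C(p+\sqrt{pd})$ with probability at least $1-2e^{-p}$.*

*Proof.* For a unit vector $v$ and a uniformly random subset $J\subset[p]$,
$$v^\top Gv=4\,\mathbb E_J\Big\langle\sum_{i\in J}v_ie_i,\sum_{j\notin J}v_je_j\Big\rangle.$$
Jensen's inequality and Lemma 2 give $\mathbb Ee^{\lambda v^\top Gv}\le e^{11\lambda^2d}$ for $|\lambda|\le1/8$. So $|v^\top Gv|\le C(p+\sqrt{pd})$, except with probability $2e^{-4p}$. A union bound over a $1/4$-net of the sphere, of size at most $9^p$, completes the proof. ∎

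### A.2 Proof of Proposition 1

Let $N$ be the Gram matrix of the $g_i$ with its diagonal set to zero, and let $\mathbf 1_a$ be the indicator vector of $C_a$. Our choice of $K$ gives $W=PNP$ and
$$\kappa_{ib}-\kappa_{ia}=\langle\mu_a,c_b-c_a\rangle+\xi_{ib},\qquad\xi_{ib}=\langle g_i,\mu_b-\mu_a\rangle+\ell^{-1}\big(N(\mathbf 1_b-\mathbf 1_a)\big)_i.$$
Writing $\bar\xi_{ab}$ for the mean of $\xi_{ib}$ over $C_a$, we deduce that
$$x_{ib}=\xi_{ib}-\bar\xi_{ab},\qquad D_{ab}=\langle\mu_b-\mu_a,c_b-c_a\rangle-\bar\xi_{ab}-\bar\xi_{ba}. \tag{23}$$

A scalar $X$ with proxy $1$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence, except with probability $k^2e^{-\ell}$,
$$\frac1\ell\sum_{i\in C_a}\langle g_i,\mu_b-\mu_a\rangle^2\le8\tau_a^2\Delta_{ab}^2\qquad\text{for all }a\ne b. \tag{24}$$
Apply Lemma 3 to the normalized vectors $g_i/\tau_a$, once on $[n]$ and once on each $C_a\cup C_b$. Since $\ell\ge\log^2n$, all these bounds hold together w.h.p. The pairwise bounds and (24) give
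$$\frac1\ell\sum_{i\in C_a}\xi_{ib}^2\le C\tau_a^2\Big[\Delta_{ab}^2+(\tau_a^2+\tau_b^2)\Big(1+\frac d\ell\Big)\Big]\le C\chi\,\tau_a^2\Delta_{ab}^2. \tag{25}$$

By (25) and (16), $|\bar\xi_{ab}|\le C\sqrt\chi\,\Delta_{ab}^2/s=o(\Delta_{ab}^2)$. By (24), $\langle\mu_b-\mu_a,c_b-c_a\rangle=(1+O(1/s))\Delta_{ab}^2$. The claims about $x_{ib}$ and $D_{ab}$ now follow from (23). In particular, $D_a\ge s^2\tau_a^2/2$.

*Condition (R1).* The projection $P$ acts within each cluster. So Lemma 3 on $[n]$ gives
$$|v^\top Wv|\le C\,\ell k\big(1+\sqrt{d/n}\big)\sum_a\tau_a^2\sum_{i\in C_a}v_i^2,$$
and (2) implies (R1).

*Condition (R2).* Centering does not increase a sum of squares. By (25), the left side of (R2) is at most $Ck\chi\tau_a^2=o(D_a)$.

*Condition (R3).* On the event above, an exposed point has $\xi_{ib}>\delta\Delta_{ab}^2/2$ for some $b$. Lemma 2 with $\lambda=1/(2\sqrt\chi\,\tau_a\Delta_{ab})$ gives
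$$\mathbb P\{\xi_{ib}>\delta\Delta_{ab}^2/2\}\le2\exp\big[-\delta s/(4\sqrt\chi)\big]=o(k^{-3}),$$
because $s/\sqrt{k\chi}\to\infty$. The expected number of such pairs $(i,b)$ is thus $o(n/k^2)=o(\ell/k)$. Markov's inequality gives (R3). ∎

### A.3 Proof of Proposition 2

Fix $(i,b)$. Let $\lambda=\min\{r/\nu_{ab},\sqrt\epsilon/\theta_{ab}\}$ and $X=\xi_{ib}-r\nu_{ab}-\epsilon\Delta_{ab}^2$.

We claim that $\lambda(r\nu_{ab}+\epsilon\Delta_{ab}^2)\ge r^2$. This is clear if $\lambda=r/\nu_{ab}$. Otherwise (22) gives $\lambda\epsilon\Delta_{ab}^2\ge\epsilon^{3/2}s^2\log n$, which exceeds $r^2$ for large $n$. By Lemma 2,
$$\mathbb Ee^{\lambda X}\le\exp\Big[\frac{r^2}{2(1-\epsilon)}-r^2\Big]\le e^{-(1-2\epsilon)r^2/2}.$$
Markov's inequality and a union bound give the second assertion.

For the first assertion, use $(X-t)_+\le e^{\lambda X}/(\lambda^2t)$ with $t=\epsilon\Delta_{ab}^2$. By (7) and (22), $\lambda^{-2}\le\chi\tau_a^2\Delta_{ab}^2/\epsilon$. Hence
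$$\mathbb EL_\epsilon(r)\le\epsilon^{-2}nk\chi\,\tau_{\max}^2\,e^{-(1-2\epsilon)r^2/2}.$$
Finally, $k\chi\tau_{\max}^2=o(s^2\tau_{\max}^2)=o(\Lambda^2\Delta^2)$. ∎

### A.4 Proof of Proposition 3

We have $\xi_{ib}=\langle g_i,c_b-c_a\rangle+\|g_i\|^2/\ell$. Therefore (23) gives
$$x_{ib}=\langle h_i-c_a,c_b-c_a\rangle+\frac1\ell\Big(\|g_i\|^2-\frac1\ell\sum_{j\in C_a}\|g_j\|^2\Big).$$
By Bernstein's inequality for weighted chi-squares, w.h.p. every $i$ satisfies
$$\big|\|g_i\|^2-\operatorname{Tr}\Sigma_a\big|\le C\tau_a^2\big(\sqrt{d\log n}+\log n\big).$$
The second term of $x_{ib}$ is then $O(\tau_a^2(1+\sqrt{d/\ell}))$, which is $o(\Delta_{ab}^2)$ by (2).

Gaussian residuals are independent of the centroids. So the first term can be written as $\hat\nu(\zeta_i-\bar\zeta)$, where $\hat\nu=\|\Sigma_a^{1/2}(c_b-c_a)\|$, the $\zeta_i$ are independent standard normals, and $\bar\zeta$ is their mean over $C_a$.

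The variable $\hat\nu$ is a $\theta_{ab}$-Lipschitz function of a standard Gaussian vector, and $\mathbb E\hat\nu^2=\nu_{ab}^2$. The Gaussian Poincaré and concentration inequalities give $\hat\nu\ge\nu_{ab}-4\theta_{ab}\sqrt{\log n}$, except with probability $n^{-4}$. By (22), this implies $r'\hat\nu\ge r'\nu_{ab}-o(\Delta_{ab}^2)$.

The number of $i\in C_a$ with $\zeta_i\ge r'+1$ is binomial with mean at least $4m$. It is at least $2m$, except with probability $e^{-m/2}$. Also $\bar\zeta\le1$, except with probability $e^{-\ell/2}$. A union bound over $(a,b)$ proves the claim for $x_{ib}$, and Proposition 1 transfers it to $\xi_{ib}$. ∎

## Appendix B: Proof of Theorem 5

Let the pair $(a,b)$ attain the minimum defining $s$, and put $v=(\mu_b-\mu_a)/\Delta_{ab}$. For a standard normal $\zeta$, let $X=s\operatorname{sign}(\zeta)\,\mathbb I\{|\zeta|\ge s\}$. Since $X$ is symmetric and $|X|\le|\zeta|$, it has proxy $1$. Give cluster $a$ the noise law of $\tau_aXv$, give cluster $b$ that of $\tau_bXv$, and let all other clusters be noiseless.

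Each point of $C_a\cup C_b$ lands at $\mu_a+s\tau_av=\mu_b-s\tau_bv$ with probability $\bar\Phi(s)$. Let $p=\lfloor\ell\bar\Phi(s)/2\rfloor$, which is at least a fixed positive power of $n$. W.h.p. at least $p$ points of each of the two clusters land there.

Among these coincident points, choose $p$ disjoint pairs uniformly at random, each with one point from either cluster. Reveal to the estimator the unordered pairs and the labels of all other points. Given this information and the data, the $2^p$ orientations of the pairs are equally likely.

For a fixed relabeling of the clusters, each pair therefore contains an error with probability at least $1/2$, independently of the other pairs. Only the images of $a$ and $b$ under the relabeling matter. By Hoeffding's inequality, every relabeling leaves at least $p/4$ errors, except with probability $k^2e^{-p/8}$. Since $k=o(s^2)$, we have $p/(4n)=e^{-(1+o(1))s^2/2}$. ∎

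## Appendix C: Proof of Corollary 2

The even moments of a coordinate of a uniform unit vector are at most those of $N(0,1/d)$. So Model 1 holds with $\Sigma_a=\rho_a^2I/d$. Then $s^2\ge d$, and (2) follows from $d/k\to\infty$ and $n/k\to\infty$.

Given $g_i$, the variable $\xi_{ib}-\langle g_i,\mu_b-\mu_a\rangle$ has proxy at most $\Delta_{ab}^4/(d\ell)$. By a union bound, w.h.p.
$$\xi_{ib}\le\rho_a\Delta_{ab}+o(\Delta_{ab}^2)\qquad\text{for all }i,b.$$

The weights $u_a^*=(1+c)^2\rho_a^2$ are admissible. By (6), they satisfy $\Delta_{ab}^2+u_a^*-u_b^*\ge2(1+c)\rho_a\Delta_{ab}$. Choose $\epsilon\in(0,1/10]$ with $(1-9\epsilon)(1+c)\ge1$. The right side of (17) is then negative for all $i$ and $b$. By Theorem 1, the only competitive matrix is $Y^*$. ∎
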